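# A smoothing-type algorithm with cube-root iteration complexity for second-order cone and semidefinite programs with a well-conditioned solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point and smoothing Newton methods solve a conic program of rank $r$ with $O(\sqrt r)$ Newton systems per digit of accuracy. We give a deterministic algorithm for products of second-order and semidefinite cones in which $\sqrt r$ is replaced by a number between $(r/2)^{1/3}$ and $\sqrt r$. This number depends only on the eigenvalues of $x^*+s^*$ for one primal-dual solution and on a known upper bound $R$ for them. If all but $l$ of these eigenvalues are at least $R/\kappa$, then $O((\sqrt l+(\kappa r)^{1/3})\log(2r/\varepsilon))$ Newton systems reduce the relative infeasibility and duality gap to $\varepsilon$. The constraint matrix is arbitrary, and no strict feasibility, uniqueness or nondegeneracy is assumed. For Gaussian perturbations of fixed relative size of the right-hand side and the cost, and on the event that the least-norm solution obeys the bound $R$, we obtain expected counts $\tilde O(r^{1/3})$ for cones of bounded dimension and $\tilde O(r^{2/5})$ for one semidefinite cone.

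*Keywords:* second-order cone programming; semidefinite programming; smoothing Newton algorithm; iteration complexity; smoothed analysis

*MSC 2020:* 90C22, 90C25, 90C60, 65K05

## 1. Introduction

Let $\mathcal K$ be a Cartesian product of second-order cones $\{x: x_1\geqslant(x_2^2+\dots+x_d^2)^{1/2}\}$, $d\geqslant2$, and of cones of real symmetric positive semidefinite matrices. The dimensions are arbitrary, and a half-line counts as a semidefinite cone of order one. We denote by $\mathcal V$ the associated Euclidean Jordan algebra, by $n$ its dimension and by $r$ its rank. Thus a second-order cone contributes 2 to $r$, and a semidefinite cone contributes its order. We study the pair

$$\text{(P)}\quad\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad\text{(D)}\quad\max\{b^{\rm T}y: A^{\rm T}y+s=c,\ s\in\mathcal K\},$$

where $A:\mathcal V\to\mathbb R^m$ is surjective and $A^{\rm T}$ is its adjoint. The optimality conditions are

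$$Ax=b,\quad A^{\rm T}y+s=c,\quad x\circ s=0,\quad x,s\in\mathcal K.\tag{1.1}$$

**Assumption 1.1.** The system (1.1) has a solution $(x^*,y^*,s^*)$, and a number $R>0$ is known such that the eigenvalues $\gamma_1,\dots,\gamma_r$ of $x^*+s^*$ do not exceed $R$.

For $0<\varepsilon\leqslant1$ we call $(x,y,s)$ an *$\varepsilon$-solution* if it satisfies the linear equations in (1.1) and

$$x\succeq-\varepsilon R\mathbf e,\qquad s\succeq-\varepsilon R\mathbf e,\qquad\langle x,s\rangle\leqslant\varepsilon R^2.$$

Smoothing-type algorithms apply Newton's method to a smooth approximation of (1.1) and allow the iterates to leave $\mathcal K$. Tang, Dong, Fang and Sun [17] also gave up monotone decrease of the residual, using the averaged line search of Zhang and Hager [20]. They proved local quadratic convergence under a nonsingularity assumption, and on random problems they observed iteration counts that hardly grow with the size. This raises the question of whether such freedom can provably reduce the number of Newton systems.

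The classical bound for interior-point methods is $O(\sqrt r)$ systems per digit [12]. Dai, Diao, Liu and Zhang [4] recently attained it with a smoothing Newton method. The barriers of Lee and Sidford [9] and of Song and Zhang [14] essentially replace $r$ by $m$, which helps when there are few constraints. The exponent $1/3$ is known for particular problems, such as approximate maximum flow [2], approximate $\ell_\infty$ regression [1], [6], unit-capacity flow [8] and M-matrix problems [18]. Dunagan, Spielman and Teng [5] asked whether well-conditioned programs need fewer iterations. Spielman and Teng [15] conjectured an improvement of the square-root bound for randomly perturbed linear programs.

In this paper we show that a well-conditioned *solution* is enough for an improvement, whatever the constraints are. Define

$$g_*:=\min\Big\{g\geqslant1:\ \sum_{i=1}^r\frac1{1+g\gamma_i/R}\leqslant g^2\Big\}.\tag{1.2}$$

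Then $(r/2)^{1/3}\leqslant g_*\leqslant\sqrt r$. Our main result, Theorem 4.2, states that under Assumption 1.1 an $\varepsilon$-solution can be found with

$$O\big(g_*\log(2r/\varepsilon)\big)$$

Newton systems, with an absolute constant and without knowledge of $g_*$. The factor $g_*$ has order $r^{1/3}$ as soon as all but $O(r^{2/3})$ of the $\gamma_i$ are comparable with $R$. We know of no published bound of this kind for general constraints. We count operations in exact arithmetic, with exact spectral decompositions. The result concerns a new algorithm, not the algorithm of [17].

The algorithm uses shifted cones, as in Polyak's modified barriers [13]. Its inner loop is a nonlinear version of the Douglas–Rachford iteration [10]. Its outer loop rescales the problem, in the spirit of Chubanov's method [3], [11]. As in [17], progress is controlled through weighted averages, and no residual is required to decrease at each step.

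Section 2 collects some trace inequalities. The algorithm is given in Section 3 and analysed in Section 4. Section 5 contains applications to norm approximation and to random data, and Section 6 concludes the paper.

We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, where $\operatorname{tr}$ is the sum of the eigenvalues, and its norm $\|\cdot\|$. The identity element is $\mathbf e$, and $\|x\|_\infty$ is the largest modulus of an eigenvalue of $x$. We write $x\succeq s$ if $x-s\in\mathcal K$, and $x\succ0$ if $x\in\operatorname{int}\mathcal K$. Scalar functions act on eigenvalues. In particular, $x_+$ is the positive part of $x$, and $\mathbf 1[x\geqslant\tau]$ is a spectral idempotent. The symbol $\tilde O$ hides logarithmic factors.

## 2. Preliminaries

It is convenient to regard all elements of $\mathcal V$ as symmetric matrices (see [7]). A second-order cone block is represented by $x_1I+\sum_{j\geqslant2}x_j\Gamma_j$, where the $\Gamma_j$ are real symmetric traceless anticommuting matrices with $\Gamma_j^2=I$. On this block the matrix trace is normalized so that $\operatorname{tr}I=2$.

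Then $\mathcal V$ lies in an algebra of block diagonal matrices, and $x\circ s=(xs+sx)/2$. The Cauchy–Schwarz inequality holds in this algebra for $\|F\|^2=\operatorname{tr}(F^{\rm T}F)$. The representation is needed only in the proofs. The algorithm uses only Jordan products, spectral functions and the products $axa=2a\circ(a\circ x)-a^2\circ x$.

If $x=\sum_i\lambda_ic_i$ and $x'=\sum_j\lambda'_jc'_j$ are spectral decompositions, then

$$\langle f_1(x),f_2(x')\rangle=\sum_{i,j}\langle c_i,c'_j\rangle f_1(\lambda_i)f_2(\lambda'_j),\qquad\langle c_i,c'_j\rangle\geqslant0.\tag{2.1}$$

Hence scalar inequalities between sums of products $f_1(\lambda)f_2(\lambda')$ carry over to traces. In particular, every differentiable convex function $f$ satisfies

$$\operatorname{tr}f(x')\geqslant\operatorname{tr}f(x)+\langle f'(x),x'-x\rangle.\tag{2.2}$$

We shall use the functions

$$\phi(\lambda):=\lambda-\ln(1+\lambda),\qquad\Theta(u):=\tfrac12\|(\mathbf e-u)_+\|^2,\qquad G(u):=\Theta(u)+\Theta(u^{-1}).$$

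By convexity, $0\leqslant\phi(\lambda)\leqslant\lambda\phi'(\lambda)=\lambda^2/(1+\lambda)$ for $\lambda\geqslant0$.

**Lemma 2.1.** *Let $x\succeq0$, $u\succ0$ and $\|h\|_\infty\leqslant1/2$. Then:*

(i) $\langle x,\mathbf e-u\rangle\leqslant\Theta(u)+2\operatorname{tr}\phi(x)$.

(ii) *With $M=x^2(\mathbf e+x)^{-1}$,*
$$\operatorname{tr}\phi\big(x^{1/2}(\mathbf e+h)x^{1/2}\big)\leqslant\operatorname{tr}\phi(x)+\langle h,M\rangle+\|h\|_\infty^2\operatorname{tr}M.$$

(iii) *With $u^+=u^{1/2}(\mathbf e+h)u^{1/2}$, $p_0=(\mathbf e-u^{-1})_+$ and $q_0=(\mathbf e-u)_+$,*
$$G(u^+)\leqslant G(u)+\langle u^{-1}p_0-uq_0,h\rangle+2\|h\|^2.$$

*Proof.* (i) For $\lambda\geqslant0$ and $0\leqslant\nu\leqslant1$ we have
$$\lambda\nu-\nu^2/2\leqslant\int_0^\lambda\min\{t,1\}\,dt\leqslant2\phi(\lambda).$$
Apply (2.1) to $x$ and $(\mathbf e-u)_+$.

(ii) Let $a=x(\mathbf e+x)^{-1}$ and $h'=a^{1/2}ha^{1/2}$. By multiplicativity of the determinant, the left-hand side equals
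$$\operatorname{tr}\phi(x)+\langle x,h\rangle-\operatorname{tr}\ln(\mathbf e+h').$$
Since $\|h'\|_\infty\leqslant1/2$, we have $-\operatorname{tr}\ln(\mathbf e+h')\leqslant-\langle a,h\rangle+\|h'\|^2$. Finally, $x-a=M$, and $\|h'\|^2=\operatorname{tr}(ahah)\leqslant\|ah\|^2\leqslant\|h\|_\infty^2\operatorname{tr}M$ because $a^2\preceq M$.

(iii) The function $-\ln\lambda-\frac12(1-\lambda)_+^2$ is convex on $(0,\infty)$. Applying (2.2) at $u$ and at $u^{-1}$ gives
$$\Theta(u^+)\leqslant\Theta(u)-\langle uq_0,h\rangle+\operatorname{tr}h-\operatorname{tr}\ln(\mathbf e+h),$$
$$\Theta((u^+)^{-1})\leqslant\Theta(u^{-1})-\langle u^{-1}p_0,h''\rangle+\operatorname{tr}h''+\operatorname{tr}\ln(\mathbf e+h),$$
where $h''=(\mathbf e+h)^{-1}-\mathbf e$. Add these inequalities and use $0\preceq h+h''\preceq2h^2$. □

## 3. The algorithm

Dividing $b$ and $c$ by $R$, we assume in the description and analysis of the algorithm that $R=1$. Put
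$$\mathcal F:=\{(x,s): Ax=b,\ c-s\in\operatorname{range}A^{\rm T}\}.$$
The vector $y$ is determined by $s$ and will be omitted. Since $\ker A\perp\operatorname{range}A^{\rm T}$,

$$\langle x,s\rangle=\langle x,s^*\rangle+\langle x^*,s\rangle\qquad\text{for }(x,s)\in\mathcal F.\tag{3.1}$$

So the duality gap is affine on $\mathcal F$. The two terms on the right are the primal and the dual objective errors. At an $\varepsilon$-solution each of them therefore has modulus at most $(r+1)\varepsilon$.

The algorithm works in stages. A stage has a smoothing parameter $\mu>0$ and two shifts $\alpha\succ0$ and $\beta=\mu^2\alpha^{-1}$. It operates on the scaled set

$$\tilde{\mathcal F}:=\{(\alpha^{-1/2}x\alpha^{-1/2},\ \beta^{-1/2}s\beta^{-1/2}):(x,s)\in\mathcal F\}.$$

This scaling divides $\langle x,s\rangle$ by $\mu^2$. Hence $\tilde{\mathcal F}$ is a translate of $\mathcal L\times\mathcal L^\perp$ for a subspace $\mathcal L$.

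Within a stage we maintain a pair $(u,v)$ that nearly solves the Chen–Harker–Kanzow–Smale smoothing equation
$$u+v-\sqrt{(u-v)^2+4\mathbf e}=0.$$
We linearize it in the equivalent form $v=u^{-1}\succ0$.

**Algorithm 3.1.**

**Step 0.** Choose $g\geqslant1$. Set
$$K:=14000,\quad\tau:=\frac1{2Kg},\quad T:=\frac K\tau,\quad\delta:=\frac1{100},\quad\mu_0:=r,\quad\alpha_0:=r\mathbf e.$$
Find $(x^0,s^0)\in\mathcal F$ with $x^0+s^0=0$. Set $k:=0$.

**Step 1.** Set $\mu:=\mu_k$, $\alpha:=\alpha_k$, $\beta:=\beta_k:=\mu_k^2\alpha_k^{-1}$ and $u:=v:=\mathbf e$. Define the following spectral functions of $\alpha$:
$$\chi:=\mathbf 1[\alpha\geqslant\mu],\qquad\omega:=\min\{\mathbf e,\alpha^{-1},\beta^{-1}\}.$$

**Step 2.** Set
$$p_0:=(\mathbf e-u^{-1})_+,\qquad q_0:=(\mathbf e-u)_+,$$
$$\pi_+:=\mathbf 1[p_0\geqslant\tau],\qquad\pi_-:=\mathbf 1[q_0\geqslant\tau],\qquad\pi_0:=\mathbf e-\pi_+-\pi_-,$$
$$f:=\tau\,\pi_0\,\omega\,\pi_0,\qquad p:=p_0+f,\qquad q:=q_0+f.$$

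**Step 3.** Find $(x,s)\in\tilde{\mathcal F}$ and $(\Delta x,\Delta s)\in\mathcal L\times\mathcal L^\perp$ such that
$$u^{-1}(x-p)u^{-1}+(s-q)=0,\qquad u^{-1}\Delta x\,u^{-1}+\Delta s=u^{-1}-v.\tag{3.2}$$

**Step 4.** Let $d:=u^{-1/2}(x-p)u^{-1/2}$ and $t:=1/\max\{1,8\|d\|\}$. Replace $u$ and $v$ by
$$u^+:=u+t(x-p)+\Delta x,\qquad v^+:=v+t(s-q)+\Delta s.\tag{3.3}$$
Let $T_k$ be the sum of the step sizes $t$ used in the present stage. If $T_k<T$, go to Step 2.

**Step 5.** Let a bar denote the average over the stage with the weights $t/T_k$. Set
$$x^{\rm av}:=\alpha^{1/2}\Big(\bar p+\frac{u-\mathbf e}{T_k}\Big)\alpha^{1/2},\qquad s^{\rm av}:=\beta^{1/2}\Big(\bar q+\frac{v-\mathbf e}{T_k}\Big)\beta^{1/2},$$
$$(x^{k+1},s^{k+1}):=(1-\tfrac\delta2)(x^k,s^k)+\tfrac\delta2(x^{\rm av},s^{\rm av}),$$
$$z:=\bar\pi_+-\bar\pi_-+(\mathbf e-2\chi)\circ\bar\pi_0,$$
$$\alpha_{k+1}:=\alpha^{1/2}(\mathbf e+\delta z)\alpha^{1/2},\qquad\mu_{k+1}:=(1+\tfrac\delta2)^{-1/2}\mu.$$
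Set $k:=k+1$ and go to Step 1.

We call one pass through Steps 2–4 an *iteration*. In the original variables both systems in (3.2) have the usual form
$$Ax=r_1,\qquad A^{\rm T}y+s=r_2,\qquad WxW+s=r_3,$$
with the same $W=\mu\,\alpha^{-1/2}u^{-1}\alpha^{-1/2}\succ0$. This is what we mean by a *Newton system*. The map $A$ is used nowhere else. The other work in an iteration is a fixed number of spectral decompositions and Jordan products, which costs $O(n)$ for second-order cones.

The idea is as follows. The pair $(p_0,q_0)$ is a complementary guess for the scaled solution. A stage will need about as many iterations as the sum of $\phi(\lambda)$ over the eigenvalues $\lambda$ of the scaled solution. Small eigenvalues enter this sum quadratically and large ones only linearly. So $r$ eigenvalues of order $1/g$ cost $r/g^2$ iterations, which balances the stage length $O(g)$ at $g=r^{1/3}$.

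To keep this sum small while $\mu$ decreases, we need an element $z$ that distinguishes the range of $x^*$ from that of $s^*$. The smoothing term $f$ supplies the required information on the part $\pi_0$ where the guess is undecided.

**Lemma 3.1.** *Algorithm 3.1 is well defined for every $g\geqslant1$. At every iteration $u,v\succ0$, and $\rho:=\mathbf e-u^{1/2}vu^{1/2}$ satisfies $\rho\succeq0$ and $\operatorname{tr}\rho\leqslant1/32$. Moreover,*
$$u^+=u^{1/2}(\mathbf e+h)u^{1/2},\qquad h:=td+u^{-1/2}\Delta x\,u^{-1/2},\qquad\|h\|\leqslant5/32.$$
*All pairs $(x^{\rm av},s^{\rm av})$ and $(x^k,s^k)$ belong to $\mathcal F$.*

*Proof.* A Newton system is uniquely solvable, because $x\mapsto WxW$ is positive definite and $A$ is surjective.

Within an iteration, let a hat denote the map $u^{-1/2}(\cdot)u^{-1/2}$ on $x,p,\Delta x$, and the map $u^{1/2}(\cdot)u^{1/2}$ on $s,q,\Delta s$. Then (3.2) reads

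$$\hat x=\hat p+d,\qquad\hat s=\hat q-d,\qquad\Delta\hat x+\Delta\hat s=\rho,\qquad\text{with }\langle\Delta\hat x,\Delta\hat s\rangle=0.\tag{3.4}$$

At the start of a stage $\rho=0$. If the assertions on $\rho$ hold, then $\|\Delta\hat x\|\leqslant\|\rho\|\leqslant1/32$, and so $\|h\|\leqslant5/32$. By (3.3) and (3.4),
$$u^+=u^{1/2}(\mathbf e+h)u^{1/2}\succ0,\qquad v^+=u^{-1/2}(\mathbf e-h)u^{-1/2}\succ0.$$
The new $\rho$ is similar to $\mathbf e-u^+v^+$, hence to $h^2$. It is therefore positive semidefinite with trace $\|h\|^2\leqslant1/32$.

Since $\|z\|_\infty\leqslant2$, we have $\alpha_{k+1}\succ0$. Finally, summation of (3.3) shows that the scaled form of $(x^{\rm av},s^{\rm av})$ is $T_k^{-1}\sum\big(t(x,s)+(\Delta x,\Delta s)\big)$, which lies in $\tilde{\mathcal F}$. □

## 4. Convergence analysis

Suppose that Assumption 1.1 holds with $R=1$ and that $g\geqslant g_*$. Then

$$\sum_i(1+g\gamma_i)^{-1}\leqslant g^2.\tag{4.1}$$

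Let $x^\flat:=\min\{x^*,\mathbf e/g\}$ and $s^\flat:=\min\{s^*,\mathbf e/g\}$. In stage $k$ put
$$X:=\alpha^{-1/2}x^*\alpha^{-1/2},\quad X^\flat:=\alpha^{-1/2}x^\flat\alpha^{-1/2},\quad S:=\beta^{-1/2}s^*\beta^{-1/2},\quad S^\flat:=\beta^{-1/2}s^\flat\beta^{-1/2}.$$
We measure the quality of the scaling by
$$\Psi_k:=\operatorname{tr}\phi(X)+\operatorname{tr}\phi(S)+\operatorname{tr}X^\flat+\operatorname{tr}S^\flat,$$
and the error of the guess in one iteration by
$$D:=\langle X,q\rangle+\langle S,p\rangle\geqslant0.$$
We first show that a well-scaled stage is short and has a small average error.

**Lemma 4.1.** *If $\Psi_k\leqslant T$, then stage $k$ has at most $100T$ iterations. Moreover, $\bar D\leqslant93$ and $\langle x^{\rm av},s^{\rm av}\rangle\leqslant90\mu_k^2$.*

*Proof.* We begin with the smoothing term. Let $\pi=\mathbf 1[x^*+s^*<1/g]$. By (4.1), $\operatorname{tr}\pi\leqslant2g^2$. Since $x^*s^*=0$, we have $\mathbf e\preceq\pi+g(x^\flat+s^\flat)$. Hence
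$$\operatorname{tr}\omega\leqslant\operatorname{tr}\pi+g\langle\alpha^{-1},x^\flat\rangle+g\langle\beta^{-1},s^\flat\rangle\leqslant2g^2+gT\leqslant\tau^{-2}.$$
Thus $\tau\operatorname{tr}f\leqslant1$. As $0\preceq f\preceq\tau\mathbf e$, $\ \pi_0(p_0+q_0)\pi_0\preceq\tau\mathbf e$ and $p_0q_0=0$, it follows that

$$\|f\|\leqslant1,\qquad\langle p,q\rangle=\langle p_0+q_0,f\rangle+\|f\|^2\leqslant2.\tag{4.2}$$

The eigenvalues of $u$ on the range of $\pi_0$ lie in $[1/2,2]$, and $u^{-1}p_0\preceq\mathbf e/4$. Therefore

$$\|u^{\pm1/2}fu^{\pm1/2}\|\leqslant2,\qquad\hat p\preceq\mathbf e.\tag{4.3}$$

Now consider the merit function
$$\Phi:=\Lambda+G(u),\qquad\Lambda:=\langle S,u-\mathbf e\rangle+\langle X,v-\mathbf e\rangle.$$
It vanishes at the start of the stage. By (3.1) and orthogonality, the solutions of (3.2) satisfy
$$\langle S,x\rangle+\langle X,s\rangle=\langle x,s\rangle,\qquad\langle S,\Delta x\rangle=\langle s,\Delta x\rangle,\qquad\langle X,\Delta s\rangle=\langle x,\Delta s\rangle.$$
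Using (3.3) and then (3.4), we obtain
$$\begin{aligned}\Lambda^+-\Lambda&=t\langle x,s\rangle-tD+\langle s,\Delta x\rangle+\langle x,\Delta s\rangle\\&=t\langle p,q\rangle-tD-t\|d\|^2+\langle\hat q-\hat p,h\rangle+\langle\hat p,\rho\rangle+\langle d,\Delta\hat s-\Delta\hat x\rangle.\end{aligned}$$

Add the inequality of Lemma 2.1(iii). The terms in $p_0$ and $q_0$ that are linear in $h$ cancel. By (4.3) and Lemma 3.1,
$$\langle u^{1/2}fu^{1/2}-u^{-1/2}fu^{-1/2},h\rangle+\langle\hat p,\rho\rangle+2\|h\|^2\leqslant\tfrac{20}{32}+\tfrac1{32}+\tfrac2{32}<1.$$
Also $\|\Delta\hat s-\Delta\hat x\|=\|\rho\|\leqslant1/32$. With (4.2) this gives
$$\Phi^+-\Phi\leqslant2t-tD-t\|d\|^2+\|d\|/32+1.$$

If $t=1$, then $\|d\|\leqslant1/8$ and the right-hand side is at most $4-D$. If $t<1$, then $\|d\|=1/(8t)$ and
$$-t\|d\|^2+\frac{\|d\|}{32}=-\frac3{256t}\leqslant86t-2.$$
In both cases
$$\Phi^+-\Phi\leqslant-1-tD+90t.$$
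After $j$ iterations we therefore have

$$j+\sum tD+\Phi\leqslant90\sum t.\tag{4.4}$$

It remains to bound $\Phi$ from below. Lemma 3.1 gives $u^{-1}/2\preceq v\preceq u^{-1}$, so $(\mathbf e-v)_+\preceq v^{-1}/4\preceq u/2$. By (2.2),
$$\Theta(v)\leqslant\Theta(u^{-1})+\langle(\mathbf e-v)_+,u^{-1}-v\rangle\leqslant\Theta(u^{-1})+\tfrac12\operatorname{tr}\rho.$$
Lemma 2.1(i), applied to $(S,u)$ and to $(X,v)$, now yields $\Phi\geqslant-2\Psi_k-1\geqslant-3T$.

Since $\sum t<T+1$, inequality (4.4) implies $j\leqslant3T+90(T+1)\leqslant100T$. At the end of the stage it gives $\bar D\leqslant93$. Finally, by (3.1), $G\geqslant0$ and (4.4),
$$\mu^{-2}\langle x^{\rm av},s^{\rm av}\rangle=\bar D+\Lambda/T_k\leqslant\bar D+\Phi/T_k\leqslant90.\qquad\square$$

Next define
$$M_X:=X^2(\mathbf e+X)^{-1}+X^\flat,\qquad M_S:=S^2(\mathbf e+S)^{-1}+S^\flat,\qquad N:=\operatorname{tr}(M_X+M_S).$$
Then $N\geqslant\Psi_k$. The following lemma says that, on average, $z$ is close to $+1$ on $M_X$ and close to $-1$ on $M_S$. Note that $X$, $\alpha$ and $u$ need not commute.

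**Lemma 4.2.** *In every completed stage,*
$$\langle\mathbf e-z,M_X\rangle+\langle\mathbf e+z,M_S\rangle\leqslant\frac{N+g}8+\frac{36\bar D}\tau.$$

*Proof.* By the definition of $z$,

$$\mathbf e-z=2\bar\pi_-+2\chi\circ\bar\pi_0,\qquad\mathbf e+z=2\bar\pi_++2(\mathbf e-\chi)\circ\bar\pi_0.\tag{4.5}$$

It suffices to prove the inequality for one iteration, without the bars, and then to average. Step 2 gives

$$D/\tau\geqslant\langle X,\pi_-\rangle+\langle S,\pi_+\rangle+\langle X+S,\pi_0\omega\pi_0\rangle.\tag{4.6}$$

Since $M_X\preceq2X$ and $M_S\preceq2S$, the terms with $\pi_\pm$ contribute at most $4D/\tau$.

For the other terms write $M_X=F_1H_1^{\rm T}+F_2H_2^{\rm T}$, where
$$F_1=X^{1/2},\quad H_1=X^{3/2}(\mathbf e+X)^{-1},\quad F_2=\alpha^{-1/2}(x^*)^{1/2},\quad H_2=\alpha^{-1/2}x^\flat(x^*)^{-1/2}.$$
Negative powers of $x^*$ are taken on its range. We have $F_jF_j^{\rm T}=X$ for $j=1,2$.

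On the range of $\chi$ we have $\alpha\succeq\beta$, so $\chi\omega^{-1}\chi\preceq\mathbf e+\alpha$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\operatorname{tr}(\chi\pi_0F_jH_j^{\rm T})&\leqslant\|\omega^{1/2}\pi_0F_j\|\,\|\omega^{-1/2}\chi H_j\|\\&\leqslant\langle X,\pi_0\omega\pi_0\rangle^{1/2}\langle\mathbf e+\alpha,H_jH_j^{\rm T}\rangle^{1/2}.\end{aligned}\tag{4.7}$$

From $\alpha^{1/2}X\alpha^{1/2}=x^*\preceq\mathbf e$ we get $X^{1/2}\alpha X^{1/2}\preceq\mathbf e$. Hence
$$\langle\mathbf e+\alpha,H_1H_1^{\rm T}\rangle=\big\langle X+X^{1/2}\alpha X^{1/2},X^2(\mathbf e+X)^{-2}\big\rangle\leqslant\operatorname{tr}\big(X^2(\mathbf e+X)^{-1}\big).$$
Since $(x^\flat)^2(x^*)^{-1}\preceq x^\flat$, we also have
$$\langle\mathbf e+\alpha,H_2H_2^{\rm T}\rangle\leqslant\operatorname{tr}X^\flat+\operatorname{tr}\big((x^\flat)^2(x^*)^{-1}\big).$$
The same estimates hold for $M_S$, with $\beta$ and $\mathbf e-\chi$ in place of $\alpha$ and $\chi$. By (4.1),
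$$\operatorname{tr}\big((x^\flat)^2(x^*)^{-1}\big)+\operatorname{tr}\big((s^\flat)^2(s^*)^{-1}\big)=\frac1g\sum_{\gamma_i>0}\min\Big\{g\gamma_i,\frac1{g\gamma_i}\Big\}\leqslant2g.$$

There are four inequalities of the form (4.7). By (4.6), the squares of their first factors sum to at most $2D/\tau$. The squares of their second factors sum to at most $N+2g$. So the terms with $\pi_0$ contribute at most
$$2\sqrt{2D/\tau}\,\sqrt{2(N+g)}\leqslant32D/\tau+(N+g)/8.\qquad\square$$

**Lemma 4.3.** *We have $\Psi_k\leqslant T$ for all $k$.*

*Proof.* Since $\alpha_0=\beta_0=r\mathbf e$, we have $\Psi_0\leqslant2\leqslant T$. Suppose that $\Psi_k\leqslant T$, and put
$$h_X:=(\mathbf e+\delta z)^{-1}-\mathbf e,\qquad h_S:=(1+\tfrac\delta2)(\mathbf e+\delta z)-\mathbf e.$$
As $\|z\|_\infty\leqslant2$,

$$h_X\preceq-\delta z+5\delta^2\mathbf e,\qquad h_S\preceq\delta z+(\tfrac\delta2+\delta^2)\mathbf e,\qquad\|h_X\|_\infty^2,\ \|h_S\|_\infty^2\leqslant7\delta^2.\tag{4.8}$$

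The element $X$ of stage $k+1$ has the same eigenvalues as $X^{1/2}(\mathbf e+h_X)X^{1/2}$. The new value of $\operatorname{tr}X^\flat$ is $\langle\mathbf e+h_X,X^\flat\rangle$. The same statements hold for $S$ and $S^\flat$ with $h_S$. Lemma 2.1(ii) and (4.8) give
$$\Psi_{k+1}\leqslant\Psi_k-\delta\langle z,M_X\rangle+\delta\langle z,M_S\rangle+(\tfrac\delta2+12\delta^2)N.$$
By Lemmas 4.1 and 4.2,
$$-\langle z,M_X\rangle+\langle z,M_S\rangle\leqslant-\tfrac78N+\tfrac g8+3348/\tau\leqslant-\tfrac78N+\tfrac T4.$$
Since $12\delta\leqslant1/8$ and $N\geqslant\Psi_k$, we conclude that
$$\Psi_{k+1}\leqslant(1-\tfrac\delta4)\Psi_k+\tfrac\delta4T\leqslant T.\qquad\square$$

We can now prove global linear convergence of the infeasibility and the gap.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds with $R=1$ and that $g\geqslant g_*$. Then every stage of Algorithm 3.1 has at most $100T=O(g)$ iterations. The pairs $(x^k,s^k)\in\mathcal F$ satisfy*
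$$x^k\succeq-2\mu_k\mathbf e,\qquad s^k\succeq-2\mu_k\mathbf e,\qquad\langle x^k,s^k\rangle\leqslant180\,r\mu_k,$$
*where $\mu_k=r(1+\delta/2)^{-k/2}$.*

*Proof.* The first assertion follows from Lemmas 4.1 and 4.3. We show by induction that

$$\tfrac\tau4\alpha_k-x^k\preceq2\mu_k\mathbf e,\qquad\tfrac\tau4\beta_k-s^k\preceq2\mu_k\mathbf e,\qquad\langle x^k,s^k\rangle\leqslant180\,r\mu_k.\tag{4.9}$$

By (3.1), $\|x^0\|^2=\langle x^0,x^*-s^*\rangle$. Hence $\|x^0\|=\|s^0\|\leqslant\sqrt r$. Also $\langle x^0,s^0\rangle\leqslant0$, so (4.9) holds for $k=0$.

For any idempotent $\chi'$ we have
$$2\chi'\circ\bar\pi_0\preceq\tfrac18\bar\pi_0^2+8\chi'\preceq\tfrac18\mathbf e+8\chi'.$$
Moreover, $\alpha(\mathbf e-\chi)\preceq\mu\mathbf e$ and $\beta\chi\preceq\mu\mathbf e$. We also have $\beta_{k+1}\preceq\beta^{1/2}(\mathbf e+h_X)\beta^{1/2}$. Thus (4.5) and (4.8) give
$$\alpha_{k+1}\preceq(1-\tfrac78\delta)\alpha+2\delta\,\alpha^{1/2}\bar\pi_+\alpha^{1/2}+8\delta\mu\mathbf e,$$
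$$\beta_{k+1}\preceq(1-\tfrac78\delta+5\delta^2)\beta+2\delta\,\beta^{1/2}\bar\pi_-\beta^{1/2}+8\delta\mu\mathbf e.$$

Since $\bar p\succeq\tau\bar\pi_+$, $\bar q\succeq\tau\bar\pi_-$ and $u,v\succ0$, Step 5 yields
$$\alpha^{1/2}\bar\pi_+\alpha^{1/2}\preceq x^{\rm av}/\tau+\alpha/K,\qquad\beta^{1/2}\bar\pi_-\beta^{1/2}\preceq s^{\rm av}/\tau+\beta/K.$$
Because $5\delta+2/K\leqslant3/8$, it follows that
$$\tfrac\tau4\alpha_{k+1}-x^{k+1}\preceq(1-\tfrac\delta2)(\tfrac\tau4\alpha_k-x^k)+2\delta\tau\mu_k\mathbf e\preceq2(1-\tfrac\delta4)\mu_k\mathbf e.$$
The same bound holds for $\frac\tau4\beta_{k+1}-s^{k+1}$.

The gap is affine on $\mathcal F$, and $\mu_k\leqslant r$. So Lemma 4.1 gives
$$\langle x^{k+1},s^{k+1}\rangle\leqslant180(1-\tfrac\delta2)r\mu_k+45\delta r\mu_k=180(1-\tfrac\delta4)r\mu_k.$$
As $(1-\delta/4)\mu_k\leqslant\mu_{k+1}$, this proves (4.9) for $k+1$. □

The following theorem is our main result.

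**Theorem 4.2.** *There is a deterministic algorithm with input $A,b,c,R,\varepsilon$ which, under Assumption 1.1, finds an $\varepsilon$-solution by solving*
$$O\big(g_*\log(2r/\varepsilon)\big)$$
*Newton systems, where $g_*$ is defined by (1.2). In particular, if all but $l$ of the eigenvalues of $x^*+s^*$ are at least $R/\kappa$ for some $\kappa\geqslant1$, then the number of systems is*
$$O\Big(\big(\sqrt l+(\kappa r)^{1/3}\big)\log(2r/\varepsilon)\Big).$$
*The implied constants are absolute.*

*Proof.* Normalize so that $R=1$. Let $k_\varepsilon=O(\log(2r/\varepsilon))$ be the first index with $180\,r\mu_{k_\varepsilon}\leqslant\varepsilon$.

For $g=1,2,4,\dots$, run $k_\varepsilon$ stages of Algorithm 3.1. Abandon a run if one of its stages exceeds $100T$ iterations, and stop when a run ends at an $\varepsilon$-solution. Each run is well defined by Lemma 3.1 and uses $O(gk_\varepsilon)$ systems. By Theorem 4.1, the first run with $g\geqslant g_*$ succeeds. Summing the geometric series proves the first bound.

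Under the additional hypothesis, the sum in (1.2) is at most $l+\kappa r/g$. Hence $g_*\leqslant\max\{\sqrt{2l},(2\kappa r)^{1/3}\}$. □

The algorithm does not depend on the solution used in the analysis. The bound therefore holds with the best $g_*$ among all solutions that obey the bound $R$.

## 5. Applications

Our first application needs no hypothesis on a solution beyond the statement of the problem.

**Corollary 5.1.** *Let an affine subspace $\mathcal Z\subset\mathcal V$ contain a point $z^*$ with $\|z^*\|_\infty\leqslant1$, and let $0<\eta\leqslant1$. Then a point $z\in\mathcal Z$ with $\|z\|_\infty\leqslant1+2\eta$ can be found with $O((r/\eta)^{1/3}\log(2r/\eta))$ Newton systems.*

*Proof.* Use the cone $\mathcal K\times\mathcal K$, the cost $c=0$, and the affine set of all pairs
$$x=\big((1+\eta)\mathbf e+z,\ (1+\eta)\mathbf e-z\big),\qquad z\in\mathcal Z.$$
The point $z^*$ gives a solution with $s^*=0$ and with all eigenvalues of $x^*$ in $[\eta,3]$. Apply Theorem 4.2 with $R=3$, $l=0$, $\kappa=3/\eta$ and $\varepsilon=\eta/3$. □

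This covers approximation in the spectral norm and in a maximum of Euclidean norms. For $\ell_\infty$ regression, the methods of [1], [6] need $\tilde O(r^{1/3}\eta^{-2/3})$ linear systems or more.

We turn to random data. In the tests of [17], the vector $c$ is random and $b=Ax$ for a random $x$. We consider a Gaussian version in which $A$ is fixed and arbitrary:

$$b=b_0+\sigma A\xi,\qquad c=c_0+\sigma\xi'.\tag{5.1}$$

Here $b_0$ and $c_0$ are arbitrary, $\sigma>0$, and $\xi,\xi'$ are independent standard Gaussian elements of $\mathcal V$. The next result plays the role of Wegner's estimate [19] for the spectrum of the solution.

**Theorem 5.1.** *Fix $R>0$. In the model (5.1), let $\mathcal E$ be the event that (1.1) is solvable and that the solution with the least $\|x^*-s^*\|$ satisfies $x^*+s^*\preceq R\mathbf e$. Let $g_*$ refer to this solution, and put*
$$B:=\sqrt{nr}\,(R/\sigma)\ln(1+2\sqrt r).$$
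*Then $\mathbb E[g_*\mathbf 1_{\mathcal E}]\leqslant1+\frac32B^{1/3}$. If $\mathcal K$ is a single semidefinite cone, then $\mathbb E[g_*\mathbf 1_{\mathcal E}]\leqslant1+\frac32B^{1/5}$.*

*Proof.* We may take $R=1$. Let $P$ be the orthogonal projector onto $\operatorname{range}A^{\rm T}$, and put
$$\zeta:=A^{\rm T}(AA^{\rm T})^{-1}b-(I-P)c.$$
This vector is Gaussian with covariance $\sigma^2I$. The solutions of (1.1) are the pairs $(w_+,(-w)_+)$, where $w$ is a fixed point of
$$\mathcal N(w):=2\zeta-(2P-I)|w|.$$
By (2.1), the map $\mathcal N$ is nonexpansive.

As with the perturbed smoothing function of [17], we regularize by a factor $\theta\in(0,1)$. The equation $w=\mathcal N(\theta w)$ has a unique solution $w_\theta(\zeta)$, which is Lipschitz in $\zeta$.

The differences of two such solutions satisfy $\|\Delta w-2\Delta\zeta\|\leqslant\|\Delta w\|$, that is, $\langle\Delta w,\Delta\zeta\rangle\geqslant\|\Delta\zeta\|^2$. So the symmetric part of the Jacobian $w_\theta'$ is at least $I$ almost everywhere.

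On $\mathcal E$, let $w^*=x^*-s^*$. From $\|w_\theta-w^*\|\leqslant\|\theta w_\theta-w^*\|$ we get $(1+\theta)\|w_\theta\|\leqslant2\|w^*\|$. Every accumulation point of $w_\theta$ as $\theta\uparrow1$ is therefore a fixed point of $\mathcal N$ of least norm. The fixed point set is convex, so $w_\theta\to w^*$.

Fix $g\in[1,\sqrt r]$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(\lambda)=\frac{\min\{1,(2-|\lambda|)_+\}}{1+g|\lambda|}.$$
Then $|\psi|\leqslant g^{-1}\ln(1+2g)$.

We use the following known facts [16]. The spectral map $w\mapsto\psi(w)$ is continuously differentiable, and its Jacobian $J(w)$ is symmetric. The eigenvalues of $J(w)$ are the $r$ numbers $\psi'(\lambda_i)$, together with divided differences of $\psi$ at pairs of eigenvalues $\lambda_i,\lambda_j$ from the same block of $w$. In a semidefinite block each pair $i<j$ occurs once.

In particular $J(w)$ is positive semidefinite. Write $\operatorname{Tr}$ for the trace of an operator on $\mathcal V$. Gaussian integration by parts gives
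$$\mathbb E\operatorname{Tr}J(w_\theta)\leqslant\mathbb E\operatorname{Tr}\big(J(w_\theta)w_\theta'\big)=\sigma^{-2}\,\mathbb E\langle\zeta-\mathbb E\zeta,\psi(w_\theta)\rangle\leqslant B/g.$$
By Fatou's lemma, $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{Tr}J(w^*)]\leqslant B/g$.

On $\mathcal E$, the sum in (1.2) equals $\Sigma:=\sum_i\psi'(\lambda_i(w^*))$, and $\Sigma\leqslant\operatorname{Tr}J(w^*)$. Since $g_*>g$ implies $\Sigma>g^2$, Markov's inequality gives
$$\mathbb P(\mathcal E,\ g_*>g)\leqslant B/g^3.$$

For a single semidefinite cone we can say more. The function $\psi'$ is at most 1 and is nonincreasing in $|\lambda|$. So each divided difference is at least $\psi'(\lambda_i)\psi'(\lambda_j)$, and $\operatorname{Tr}J(w^*)\geqslant\Sigma^2/2$. Hence
$$\mathbb P(\mathcal E,\ g_*>g)\leqslant2B/g^5.$$

Both probabilities vanish for $g\geqslant\sqrt r$. Integration over $g$ completes the proof. □

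The ratio $\varrho:=\sigma\sqrt{n/r}/R$ compares a typical eigenvalue of the noise with $R$, and $B=(n/\varrho)\ln(1+2\sqrt r)$. By Theorems 4.2 and 5.1, the expected number of Newton systems, counted on $\mathcal E$, is
$$\tilde O\big(r^{1/3}\varrho^{-1/3}\big)\quad\text{for cones of bounded dimension,}$$
$$\tilde O\big(r^{2/5}\varrho^{-1/5}\big)\quad\text{for one semidefinite cone,}$$
when $\varrho\leqslant1$. These bounds are in the direction conjectured in [15]. They do not settle that conjecture, whose model also perturbs $A$ and places no bound on the solution.

## 6. Conclusions

For second-order cone and semidefinite programs with a primal-dual solution of known size, the number of Newton systems per digit can be bounded in terms of the spectrum of that solution alone. The bound is never worse than $O(\sqrt r)$. It is $O(r^{1/3})$ when all but $O(r^{2/3})$ eigenvalues of $x^*+s^*$ are comparable with the known bound.

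The worst-case exponent $1/2$ is not improved, and we have not proved that $1/3$ is optimal for well-conditioned solutions. The constants in Algorithm 3.1 are large and were chosen for ease of proof. Its numerical performance has not been tested.
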